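# Smoothing Sequences that Guarantee Convergence of the Generalized Cross Entropy Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The discrete cross entropy algorithm draws solutions from a density and moves that density towards the best of them, with step sizes given by a smoothing sequence $(\varrho_t)$. For problems without constraints, Wu and Kolonko constructed sequences under which the density converges to a point mass while an optimal solution is still found almost surely. We determine all deterministic sequences that guarantee both properties throughout their generalized model, that is, for all constraints, cost functions, sample sizes and ways of breaking ties.**

**The core is a series test that is necessary and sufficient for the density to converge in all these instances. A second test does the same for the freezing of the samples. Sufficiency holds for every update that rewards only symbols of the current sample. Necessity is a worst-case statement and uses a tie-breaking rule that favours diversity. It follows that the samples freeze whenever $\varrho_t\log t\to\infty$. Moreover, some sequences tending to zero guarantee both convergence of the density and reachability of an optimum, but no nonincreasing sequence does.**

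***Index Terms*—Cross entropy optimization, ant colony optimization, model based optimization, smoothing parameter, genetic drift, martingales.**

## I. Introduction

Cross entropy (CE) optimization searches a finite set of strings with the help of a product density $\Pi_t$. In each iteration it draws a sample and computes the symbol frequencies of the best strings in it. These frequencies are then mixed into the density with a weight $\varrho_t$, the smoothing parameter. One would like an optimal solution to be sampled eventually (reachability), and one would like $\Pi_t$ to settle on a single solution (convergence of the density). The first aim calls for small weights and the second for large ones.

Costa, Jones and Kroese [1] gave conditions for each property and asked whether both can hold with probability one. Wu and Kolonko [2] added feasibility constraints and desirabilities to the model. They proved that the samples freeze in finite time if $\inf_t\varrho_t>0$ [2, Theorem 5]; see also [3]. Their Theorem 6 answers the question of [1] affirmatively, under three restrictions:

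- the problem has no constraints or desirabilities;
- $\varrho_t$ equals a positive constant along a sparse sequence of times;
- the remaining weights are summable.

We remove all three restrictions and replace the construction by an exact criterion. Theorem 2 characterizes the sequences under which the density converges in every instance of the generalized model, and those under which the samples freeze in every instance. Theorem 3 then characterizes the sequences that combine convergence with reachability in every instance of a given string length. Theorem 4 evaluates the criterion for concrete families.

The necessity part of Theorem 2 uses the freedom, left open in [2], to order solutions of equal cost. Theorem 5 shows that two of its consequences do not depend on this freedom. The critical order $1/\log t$ already appears when ties are broken by order of drawing. The failure of nonincreasing sequences already appears for a standard ant update.

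For one bit and sample size one, the algorithm is a time-dependent Pólya urn. In this case without selection, Pemantle [4] showed that the density converges to a point mass almost surely if and only if $\sum\varrho_t^2=\infty$. Sidorova [5] studied freezing in the same urn, and we borrow from her Proposition 2.3 the idea of iterating a Laplace transform backwards in time. Convergence to a repelling boundary point was analysed for the two-armed bandit algorithm in [6]. The form of our series is reminiscent of Hajek's criterion for simulated annealing [7]. The ingredients added here are a margin that reduces any constrained instance to a scalar inequality, and a minimization problem that bounds the resulting Laplace exponents from both sides.

Section II fixes the model, and Section III states the main results. Section IV treats two standard updates. All proofs are in Section V, and Section VI concludes.

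## II. The Mathematical Model

### A. Problem Encoding

We use the model of [2]. Solutions are strings $s=(s_1,\dots,s_L)$ over a finite alphabet $\mathcal A$, and $s_{|i}$ denotes the prefix of length $i$. The empty string is feasible. Each feasible prefix $y$ of length $i<L$ carries a probability distribution $C_i(y,\cdot)$ on $\mathcal A$, and $(y,a)$ is feasible if $C_i(y,a)>0$.

Let $S$ be the set of feasible strings of length $L$, let $f:S\to\mathbb R$ be a cost function, and let $S^*\ne S$ be its set of minimizers. The problem is *unrestricted* if every $C_i(y,\cdot)$ is uniform on $\mathcal A$.

### B. The Generalized CE Algorithm

A *density* $p$ consists of distributions $p(\cdot\,;i)$ on $\mathcal A$ for $i=1,\dots,L$. We write $\delta_s$ for the density concentrated on the string $s$. A strictly positive density produces $s\in S$ with probability

$$Q_p(s)=\prod_{i=1}^L\frac{p(s_i;i)\,C_{i-1}(s_{|i-1},s_i)}{\sum_{a\in\mathcal A}p(a;i)\,C_{i-1}(s_{|i-1},a)}.\tag{II.1}$$

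The algorithm starts from a strictly positive density $\Pi_0$. For $t\ge1$, it draws a sample $X_{t-1}$ of $N$ independent solutions from $Q_{\Pi_{t-1}}$, evaluates it to obtain a density $W_t$, and sets

$$\Pi_t=(1-\varrho_t)\Pi_{t-1}+\varrho_tW_t.\tag{II.2}$$

The smoothing parameters $\varrho_t\in(0,1)$ are deterministic.

An evaluation rule is *admissible* if $W_t(\cdot\,;i)$ is always concentrated on the symbols that occur at position $i$ of $X_{t-1}$. This restates conditions (i)–(iii) of [2, Section IV]. We also allow the rule to depend on time, on the past and on additional randomness.

The *CE rule* takes the relative frequencies among the $N_b\le N$ best members of the sample, with ties ordered in some prescribed way.

An *instance* consists of a problem, $N$, $\Pi_0$ and an admissible rule. It is a *CE instance* if it uses the CE rule. Let $\kappa$ be the ratio of the largest to the smallest positive value $C_i(y,a)$, and put

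$$\Lambda:=NL(|\mathcal A|-1)\kappa\ \ge1.$$

### C. The Solution Process

Let $\mathcal F_t$ be the history up to the computation of $\Pi_t$, before $X_t$ is drawn. Let $\tau$ be the first $t$ for which $X_t$ contains an optimal solution.

We say that *the density converges* if $\Pi_t\to\delta_s$ for some string $s$. We say that *the samples converge* if, for some $s$, we have $X_t=(s,\dots,s)$ for all large $t$. An instance has *convergent densities*, respectively *convergent samples*, if the corresponding event has probability one.

Throughout,

$$P_t:=\prod_{m=1}^t(1-\varrho_m),\qquad H_t:=\sum_{n\ge t}\ \prod_{m=t}^{n-1}(1-\varrho_m).$$

Empty products equal $1$, and $e^{-\infty}=0$.

## III. Main Results

### A. A Criterion for Convergence of Density and Samples

**Definition 1.** For $K>0$ and $E\subset\mathbb N=\{1,2,\dots\}$, put

$$U_t(K,E):=\sum_{n\in E,\ n\ge t}\ \prod_{m=t}^{n-1}g_m,\qquad g_m:=\begin{cases}1-\varrho_m,&m\in E,\\ 1+K\varrho_m,&m\notin E.\end{cases}$$

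Let $V^{\rm d}_t(K)$ be the infimum of $U_t(K,E)$ over all infinite sets $E$. Let $V^{\rm s}_t(K)$ be the infimum over all sets $E$ with finite complement. Define

$$\Sigma^{\rm d}(K):=\sum_{t\ge1}\varrho_t\,e^{-KV^{\rm d}_t(K)},\qquad \Sigma^{\rm s}(K):=\sum_{t\ge1}\varrho_t\,e^{-KV^{\rm s}_t(K)}.$$

These quantities depend only on the smoothing sequence. They can be read as follows. At times in $E$ we insist on a unanimous sample. This has a logarithmic cost proportional to the current distance from a point mass, and it shrinks that distance by the factor $1-\varrho_m$. At other times we pay nothing, but selection may enlarge the distance by the factor $1+K\varrho_m$. Thus $V_t$ is the cheapest cost of converging from time $t$ on, and the series adds up the chances of doing so.

**Theorem 2.**

**a)** An instance with $\Sigma^{\rm d}(4\Lambda)=\infty$ has convergent densities, and the limit is concentrated on a feasible solution. An instance with $\Sigma^{\rm s}(4\Lambda)=\infty$ has convergent samples.

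**b)** For every $L$ there are unrestricted CE instances $\mathcal I_N$ of length $L$, differing only in the sample size $N\ge2$, with the following property. If $\Sigma^{\rm d}(K)<\infty$ for some $K$, then there is $c>0$ such that, for all large $N$, the density of $\mathcal I_N$ converges with probability at most $e^{-cN}$. The same bound holds for convergence of the samples if $\Sigma^{\rm s}(K)<\infty$ for some $K$.

**c)** Consequently, all instances have convergent densities if and only if $\Sigma^{\rm d}(K)=\infty$ for all $K>0$. All instances have convergent samples if and only if $\Sigma^{\rm s}(K)=\infty$ for all $K>0$.

The proof is given in Section V-B. The instances $\mathcal I_N$ have $N_b=2$ and break ties in favour of solutions with different first symbols.

### B. When Reachability and Convergent Density are Compatible

**Theorem 3.** For each $L\ge1$, the following are equivalent.

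(i) Every instance of length $L$ has $\mathbf P(\tau<\infty)=1$ and convergent densities.

(ii) Every unrestricted CE instance of length $L$ has these two properties.

(iii) $\sum_tP_t^L=\infty$, and $\Sigma^{\rm d}(K)=\infty$ for all $K>0$.

If they hold, then in every instance of length $L$ each feasible solution is almost surely sampled infinitely often. In particular, the samples converge with probability zero.

The sufficiency of $\sum_tP_t^L=\infty$ for reachability is due to [1], [2]. The substance of Theorem 3 lies in the convergence part. For the proof, see Section V-C.

### C. Explicit Smoothing Sequences

As in [2], we single out times $e_1<e_2<\cdots$. Put

$$\hat\varrho_k:=\varrho_{e_k},\qquad b_k:=\sum_{e_k<t<e_{k+1}}\varrho_t.$$

In this notation, the convergence result behind [2, Theorem 6], namely its Lemma 13, requires an unrestricted problem, $\inf_k\hat\varrho_k>0$ and $\sum_kb_k<\infty$.

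**Theorem 4.**

**a)** An instance has convergent densities if, for all large $k$,

$$\hat\varrho_k\ge\frac{32\Lambda}{\log k}\qquad\text{and}\qquad b_k\le\frac{\hat\varrho_k}{8\Lambda}.$$

It has convergent samples if $\varrho_t\ge32\Lambda/\log t$ for all large $t$.

**b)** If $\inf_k\hat\varrho_k>0$ and $b_1+\dots+b_n=o(n)$, then all instances have convergent densities.

**c)** Suppose that $\sup_k\hat\varrho_k<1$ and that $\varrho_t=o(P_t)$ along the times outside $\{e_k\}$. If all instances have convergent densities, then $b_1+\dots+b_n=o(n)$.

**d)** Let $(\varrho_t)$ be nonincreasing. Then convergent densities in all instances and convergent samples in all instances are each equivalent to

$$\liminf_{t\to\infty}\frac{H_t}{\log t}=0.\tag{III.1}$$

No nonincreasing sequence satisfies the conditions of Theorem 3.

The proof is in Section V-D. Parts b) and c) show that, for constant $\hat\varrho_k$ and finely spread intermediate weights, the right hypothesis on $(b_k)$ is Cesàro convergence to zero.

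As an example, take

$$\varrho_t:=\begin{cases}1/\sqrt{\log(k+2)},&t=k!\text{ for some }k\ge1,\\ (t+1)^{-2},&\text{otherwise.}\end{cases}$$

With $e_k=k!$ we have $b_k\le1/k!$, so part a) applies to every instance. Also $P_t\ge25^{-k}/2$ for $t<(k+1)!$, so $\sum_tP_t^L=\infty$ for every $L$. This sequence tends to zero, and it gives reachability and convergent densities in all instances, with arbitrary constraints.

## IV. The Standard CE Update and Comparison to ACOs

Ant colony algorithms (ACOs) often let each sampled solution $s$ contribute to $W_t$ in proportion to a positive weight $g(f(s))$, where $g$ is decreasing; see [2, (IV.1)]. We call this the *ant rule*. It is admissible, so all our sufficient conditions apply to it. Updates based on the best solution found so far, as in [8], are not admissible and are not covered.

To test sharpness for standard rules, consider the following *two-bit problem*. Let $\mathcal A=\{-1,1\}$ and $L=2$, let $\Pi_0$ and $C_0$ be uniform, and put

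$$f(a,b):=\mathbb 1\{a=b\},\qquad C_1(a,b):=\tfrac12\big(1+\tfrac34ab\big).$$

This is the maximum cut problem on a single edge, with a desirability that favours the wrong choice by seven to one.

**Theorem 5.** Consider the two-bit problem.

**a)** Use the CE rule with $N$ divisible by $4$, $N_b=N/2$, and ties broken by order of drawing. If $\varrho_t\ge448N/\log t$ for all large $t$, then density and samples converge almost surely. On the other hand, there are absolute constants $c>0$ and $N_0$ with the following property. If $N\ge N_0$ and $\varrho_t\le cN/\log t$ for all large $t$, then with positive probability neither converges.

**b)** Use the ant rule with $N\ge2$ and $1<g(0)/g(1)\le7$. If $(\varrho_t)$ is nonincreasing and $\mathbf P(\tau<\infty)=1$, then the density converges with probability zero.

For the proof, see Section V-E. As an application, let $\varrho_t=(\log(t+2))^{-\alpha}$ with $\alpha>0$, and break ties by order of drawing. By Theorems 4 a) and 5 a), the CE algorithm then converges for all problems and sample sizes exactly when $\alpha<1$.

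## V. Proofs of the Theorems

### A. Some Auxiliary Results

From (II.2),

$$\Pi_t(a;i)\ge P_t\,\Pi_0(a;i).\tag{V.1}$$

In particular, the density cannot converge to a point mass if $\sum\varrho_t<\infty$.

We use the conditional Borel–Cantelli lemma in the following form [9]. For adapted variables $Y_t\in[0,1]$, the series $\sum Y_t$ and $\sum\mathbf E[Y_t\mid\mathcal F_{t-1}]$ almost surely converge or diverge together.

**Lemma 6.** Fix $K>0$, and let $V$ be $V^{\rm d}(K)$ or $V^{\rm s}(K)$.

**a)** We have $1\le V_t^{\rm d}\le V_t^{\rm s}\le H_t$ and

$$V_t=(1-\varrho_t)V_{t+1}+\min\{1,(K+1)\varrho_tV_{t+1}\}.\tag{V.2}$$

In particular, $V_t$ is finite for all $t$ or for none.

**b)** Let $(v^n_t)_{t\le n+1}$ solve (V.2) backwards from $v^n_{n+1}=1$. If $\sum\varrho_t=\infty$, then $\liminf_nv_t^n\ge V_t^{\rm d}$ for every $t$.

**c)** If $(\varrho_t)$ is nonincreasing and $\sum\varrho_t=\infty$, then $V_t^{\rm d}=V_t^{\rm s}=H_t$.

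*Proof:* **a)** For infinite $E$, the first term of $U_t(K,E)$ is at least $1$. Also $U_t(K,\mathbb N)=H_t$. This gives the inequalities.

Next, $U_t=\mathbb 1_E(t)+g_tU_{t+1}$, and $U_{t+1}$ does not depend on whether $t\in E$. Both families of sets in Definition 1 are closed under adding or removing a point. Hence

$$V_t=\min\{1+(1-\varrho_t)V_{t+1},\ (1+K\varrho_t)V_{t+1}\},$$

which is (V.2).

**b)** By the same argument, $v_t^n$ is the minimum of $U_t(K,E)$ over the sets with $\max E=n+1$. Let $E_n$ be a minimizer. Pass to a subsequence along which $v_t^n$ tends to its lower limit and $\mathbb 1_{E_n}$ converges pointwise to some $\mathbb 1_E$.

If $E$ is infinite, Fatou's lemma gives $\lim v_t^n\ge U_t(K,E)\ge V_t^{\rm d}$.

If $E$ is finite, choose $j\ge t$ larger than all its elements, and let $l>j$. For large $n$, the set $E_n$ avoids $[j,l]$ and has an element beyond $l$. The first such element contributes at least $P_{j-1}\prod_{m=j}^l(1+K\varrho_m)$ to $v_t^n$. Since $l$ is arbitrary, $v_t^n\to\infty$.

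**c)** By a), we may assume that $V=V^{\rm d}$ is finite. Call $t$ *active* if $(K+1)\varrho_tV_{t+1}\ge1$. At inactive times, $V_{t+1}=V_t/(1+K\varrho_t)$. Since $V_t\ge1$ and $\sum\varrho_t=\infty$, there are infinitely many active times.

If $t\ge2$ is active, then

$$(K+1)\varrho_{t-1}V_t\ge(K+1)\varrho_t\big(1+(1-\varrho_t)V_{t+1}\big)\ge(K+1)\varrho_t+1-\varrho_t\ge1,$$

so $t-1$ is active too. Thus all times are active, and $V_t=1+(1-\varrho_t)V_{t+1}$ for all $t$. Iterating gives $V_t\ge H_t$. ∎

Under constraints, $\Pi_t$ may put most of its weight on infeasible strings. We therefore measure progress by comparing each symbol only with its feasible competitors. For a density $p$ and $s\in S$, let

$$r_i(p,s):=\max\{p(a;i):a\ne s_i,\ C_{i-1}(s_{|i-1},a)>0\},$$

with $\max\emptyset=0$, and define the *margin*

$$m(p,s):=\min_i\big(p(s_i;i)-r_i(p,s)\big).$$

Choosing a feasible symbol of largest weight at each successive position produces a solution with nonnegative margin.

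Let $s^t$ be the first maximizer of $m(\Pi_t,\cdot)$ in a fixed ordering of $S$. Put

$$D_t:=1-m(\Pi_t,s^t)\in[0,1],\qquad B_t:=\mathbb 1\{X_{t-1}\ne(s^{t-1},\dots,s^{t-1})\}.$$

**Lemma 7.** In every instance:

**a)** $\|\Pi_t-\delta_{s^t}\|_\infty\le D_t$;

**b)** $D_t\le(1-\varrho_t)D_{t-1}+2\varrho_tB_t$;

**c)** $\mathbf P(B_t=0\mid\mathcal F_{t-1})\ge e^{-\Lambda D_{t-1}}$.

*Proof:* **a)** This follows from $\Pi_t(s_i^t;i)\ge1-D_t$ for all $i$.

For the other parts, write $p=\Pi_{t-1}$, $s=s^{t-1}$ and $D=D_{t-1}$.

**b)** If $B_t=0$, admissibility gives $W_t=\delta_s$, so $m(W_t,s)=1$. In any case $m(W_t,s)\ge-1$. Since $m(\cdot,s)$ is concave,

$$1-D_t\ge m(\Pi_t,s)\ge(1-\varrho_t)(1-D)+\varrho_t(1-2B_t).$$

**c)** Since $1-D\ge0$,

$$\frac{r_i(p,s)}{p(s_i;i)}\le1-\frac{1-D}{p(s_i;i)}\le D.$$

Each factor of (II.1) is therefore at least

$$\big(1+\kappa(|\mathcal A|-1)D\big)^{-1}\ge e^{-\kappa(|\mathcal A|-1)D}.$$

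Hence $Q_p(s)^N\ge e^{-\Lambda D}$. ∎

The next two lemmas bound Laplace transforms from below and from above.

**Lemma 8.** Let $K=4\Lambda$, and let $v_t\in[1,\infty)$ satisfy

$$a_t:=v_t-(1-\varrho_t)v_{t+1}\ge\min\{1,(K+1)\varrho_tv_{t+1}\}\qquad(t\ge1).$$

Then $\Phi_t:=\exp(-2\Lambda v_{t+1}D_t)$ is a submartingale with values in $(0,1]$, and almost surely

$$\sum_{t\ge1}a_tD_{t-1}\Phi_{t-1}<\infty.\tag{V.3}$$

*Proof:* By Lemma 7 c), $B_t$ is conditionally stochastically dominated by a Poisson variable with mean $\Lambda D_{t-1}$. For $z=4\Lambda\varrho_tv_{t+1}$ we have $1-e^{-z}\le\min\{1,z\}\le a_t$. Therefore

$$\mathbf E[e^{-zB_t}\mid\mathcal F_{t-1}]\ge e^{-\Lambda D_{t-1}(1-e^{-z})}\ge e^{-\Lambda a_tD_{t-1}}.$$

Lemma 7 b) now yields

$$\begin{aligned}\mathbf E[\Phi_t\mid\mathcal F_{t-1}]&\ge\exp\big(-2\Lambda(1-\varrho_t)v_{t+1}D_{t-1}-\Lambda a_tD_{t-1}\big)\\&=\Phi_{t-1}e^{\Lambda a_tD_{t-1}}\ \ge\ \Phi_{t-1}(1+a_tD_{t-1}).\end{aligned}$$

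Summing over $t$ shows that the series in (V.3) has expectation at most $1$. ∎

**Lemma 9.** Let $\sum\varrho_t=\infty$ and $K,M>0$. Fix $(a,i)$ and put $p_t:=\Pi_t(a;i)$. Let $\mathcal U$ be a Borel set of densities such that, for all $t$, on $\{\Pi_{t-1}\in\mathcal U\}$,

$$\mathbf E[e^{-zW_t(a;i)}\mid\mathcal F_{t-1}]\le\exp\big(-p_{t-1}\min\{M,(K+1)z\}\big)\quad\text{for all }z\ge0.\tag{V.4}$$

Then the event $A_T:=\{\Pi_t\in\mathcal U\text{ for all }t\ge T,\ p_t\to0\}$ satisfies

$$\mathbf P(A_T\mid\mathcal F_T)\le\exp\big(-MV^{\rm d}_{T+1}(K)\,p_T\big).$$

*Proof:* Take $v^n$ from Lemma 6 b). Apply (V.4) with $z=M\varrho_tv^n_{t+1}$, and use (II.2) and (V.2). This shows that

$$\mathbb 1\{\Pi_T,\dots,\Pi_{t-1}\in\mathcal U\}\exp(-Mv^n_{t+1}p_t),\qquad T\le t\le n,$$

is a supermartingale. Hence

$$\mathbf E[\mathbb 1_{A_T}e^{-Mp_n}\mid\mathcal F_T]\le\exp(-Mv^n_{T+1}p_T).$$

Let $n\to\infty$. Use bounded convergence on the left, and Lemma 6 b) with $p_T>0$ on the right. ∎

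### B. Proof of Theorem 2

**a)** Let $K=4\Lambda$. Suppose that one of the two series diverges at $K$, and let $V$ be the corresponding sequence. It is finite by Lemma 6 a). Lemma 8 applies with $v=V$, and $a_t\ge\varrho_t$. Let $\Phi_\infty$ be the almost sure limit of $\Phi_t$.

We claim that $\Phi_\infty=1$. On $\{\Phi_\infty<1\}$ there is a random $\varepsilon>0$ with $V_tD_{t-1}\ge\varepsilon$ for all large $t$. Since $D_{t-1}\le1$, for these $t$ we have

$$a_tD_{t-1}\Phi_{t-1}\ge\varepsilon\varrho_tV_t^{-1}e^{-2\Lambda V_t}\ge\varepsilon\varrho_te^{-KV_t}.$$

The right-hand side is not summable, so (V.3) proves the claim. It follows that almost surely $D_t\to0$ and $\sum\varrho_tD_{t-1}<\infty$.

By Lemma 7 c), $\mathbf E[B_t\mid\mathcal F_{t-1}]\le\Lambda D_{t-1}$, so also $\sum\varrho_tB_t<\infty$ almost surely. By Lemma 7 a),

$$\|\Pi_t-\Pi_{t-1}\|_\infty\le\varrho_t(B_t+D_{t-1}).$$

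Thus $\Pi_t$ has a limit. As $D_t\to0$, the solutions $s^t$ are eventually equal to some $s\in S$, and $\Pi_t\to\delta_s$. This proves the first assertion.

Now suppose that $V=V^{\rm s}$, and let $\Omega_0:=\{\sum D_t<\infty\}$. Take a cofinite set $E$ for which $U_t(K,E)$ is finite. Lemma 8 applies to $v_t=U_t(K,E)$, because $a_t=1$ for $t\in E$ and $a_t=(K+1)\varrho_tv_{t+1}$ otherwise. Call the resulting submartingale $\Phi^E$.

By (V.3), $\Omega_0$ occurs almost surely on $\{\Phi^E_\infty>0\}$. Therefore

$$\mathbf P(\Omega_0\mid\mathcal F_t)\ge\mathbf E[\Phi^E_\infty\mid\mathcal F_t]\ge\Phi_t^E.$$

The supremum of the right-hand side over the countably many such $E$ is $\Phi_t$. Hence $\mathbf P(\Omega_0)\ge\mathbf E\Phi_t\to1$. By the conditional Borel–Cantelli lemma, $B_t=0$ eventually. Since $s^t$ is eventually constant, the samples converge.

**b)** Define $\mathcal I_N$ on the unrestricted set $\{0,1,2\}^L$, with uniform $\Pi_0$, cost $f(s)=\mathbb 1\{s_1=2\}$ and $N_b=2$. If both $0$ and $1$ occur as first symbols in the sample, ties are ordered so that one solution of each kind is selected.

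Fix $a\in\{0,1\}$ and put $p_t:=\Pi_t(a;1)$. Whenever $a$ occurs at the first position of $X_{t-1}$, we have $W_t(a;1)\ge1/2$.

Suppose that one of the two series has a finite value $\Sigma$ at $K$, and let $V$ be the corresponding sequence. Put

$$M:=\frac N2,\qquad\beta:=\frac1{4(K+1)},$$

and take $N$ so large that $\beta M\ge K+1$.

*Step 1: one iteration.* For $z\ge0$ we have $\mathbf E[e^{-zW_t(a;1)}\mid\mathcal F_{t-1}]\le e^{-h(p_{t-1},z)}$, where

$$h(p,z):=-\log\big(e^{-Np}+(1-e^{-Np})e^{-z/2}\big).$$

In each variable separately, $h$ is minus the logarithm of the Laplace transform of a nonnegative random variable. So it is nondecreasing and concave in each variable, and it vanishes on the axes.

For $z_0:=M/(K+1)=4\beta M$ we have

$$e^{-h(\beta,z_0)}\le2e^{-2\beta M}\le e^{-\beta M}.$$

Monotonicity and concavity give

$$h(p,z)\ge\min\Big\{1,\frac p\beta\Big\}\min\Big\{1,\frac z{z_0}\Big\}\,\beta M=\min\{p,\beta\}\min\{M,(K+1)z\}.\tag{V.5}$$

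In particular, (V.4) holds for the set $\mathcal U$ of densities whose entry $(a;1)$ is at most $\beta$.

*Step 2: a bound uniform in time.* Assume for this step that $V$ is finite. Put

$$\Psi_t:=\exp(-MV_{t+1}p_t),\qquad a_t:=\min\{1,(K+1)\varrho_tV_{t+1}\}.$$

By (V.5) with $z=M\varrho_tV_{t+1}$,

$$\mathbf E[\Psi_t\mid\mathcal F_{t-1}]\le y:=\exp\big(-M(1-\varrho_t)V_{t+1}p_{t-1}-Ma_t\min\{p_{t-1},\beta\}\big).$$

If $p_{t-1}\le\beta$, then $y=\Psi_{t-1}$ by (V.2). Otherwise $y\le e^{-\beta MV_t}$ and $\Psi_{t-1}\ge ye^{-Ma_t}$. In both cases,

$$y-\Psi_{t-1}\le Ma_te^{-\beta MV_t}.$$

Moreover, $a_t\le2(K+1)\varrho_tV_t$. For $\varrho_t\le1/2$ this follows from $V_{t+1}\le2V_t$, and otherwise from $a_t\le1$. Summing over time and using $1\le V_t\le e^{V_t}$, we obtain

$$\sup_t\mathbf E\Psi_t\le e^{-M/3}+2(K+1)M\,e^{-(\beta M-K-1)}\,\Sigma=:\varepsilon_N.\tag{V.6}$$

This bound decays exponentially in $N$.

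*Step 3: densities.* Let $V=V^{\rm d}$. By (V.1), we may assume $\sum\varrho_t=\infty$. If $V$ is finite, Lemma 9 and (V.6) give $\mathbf P(A_T)\le\varepsilon_N$ for every $T$. If $V$ is infinite, Lemma 9 gives $\mathbf P(A_T)=0$.

The events $A_T$ increase to $\{p_t\to0\}$. Convergence of the density requires this event for $a=0$ or for $a=1$. It therefore has probability at most $2\varepsilon_N$.

*Step 4: samples.* Let $V=V^{\rm s}$. Given $\mathcal F_T$, the probability that $a$ never occurs at the first position of $X_T,X_{T+1},\dots$ is

$$\prod_{t\ge T}\Big(1-p_T\frac{P_t}{P_T}\Big)^N\le e^{-Np_TH_{T+1}}\le e^{-Mp_TV_{T+1}}.$$

Its expectation is at most $\varepsilon_N$ if $V$ is finite, and zero otherwise. These events also increase with $T$. Convergence of the samples requires one of them for $a=0$ or for $a=1$, so it has probability at most $2\varepsilon_N$.

**c)** Combine a) and b). ∎

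### C. Proof of Theorem 3

Assume (iii). Convergence of the density follows from Theorem 2 a). As in [2, Lemma 10], (II.1) and (V.1) give $Q_{\Pi_t}(s)\ge c_sP_t^L$ with some $c_s>0$ for each $s\in S$. By the conditional Borel–Cantelli lemma, every $s\in S$ is sampled infinitely often. This proves (i) and the last assertion of the theorem.

Clearly (i) implies (ii). By Theorem 2 b), (ii) implies the condition on $\Sigma^{\rm d}$. It remains to show that reachability fails in some unrestricted CE instance if $\sum P_t^L<\infty$.

We first recall from [2, Theorem 1 b)] that in every instance

$$\sum_tP_t<\infty\quad\Longrightarrow\quad\mathbf P(\tau<\infty)<1.\tag{V.7}$$

Indeed, fix $s\in S\setminus S^*$. The probability that only $s$ is ever sampled is $\prod_{t\ge0}Q_{P_t\Pi_0+(1-P_t)\delta_s}(s)^N$. Its factors are positive and equal to $1-O(P_t)$. This settles the case $L=1$.

For $L\ge2$ we use the familiar attraction of a local optimum; compare [10]. On $\{0,1\}^L$, let $f(\mathbf 1)=0$, $f(\mathbf 0)=1$ and $f=2$ elsewhere. Take $N=2$, $N_b=1$ and uniform $\Pi_0$. We condition on the event, of positive probability, that $X_0,\dots,X_{T-1}$ contain only $\mathbf 0$. Put

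$$q_t:=\sum_i\Pi_t(1;i),\qquad\sigma:=\inf\{t>T:q_t>LP_t\}.$$

Then $q_T/P_T=L/2$.

Let $J_t$ indicate that the solution selected from $X_{t-1}$ is not $\mathbf 0$. This requires either two nonzero solutions or a copy of $\mathbf 1$, so $\mathbf E[J_t\mid\mathcal F_{t-1}]\le3q_{t-1}^2$. The increment of $q_t/P_t$ at time $t$ is at most $LJ_t\varrho_t/P_t$. Hence $\sigma<\infty$ implies

$$\sum_{T<t\le\sigma}J_t\min\{1,\varrho_t/P_t\}\ge\tfrac12.$$

Distinguishing $\varrho_t\le1/2$ from $\varrho_t>1/2$, we find

$$P_{t-1}^2\min\{1,\varrho_t/P_t\}\le2\varrho_tP_{t-1}=2(P_{t-1}-P_t).$$

The sum above therefore has expectation at most $6L^2P_T$. By Markov's inequality, $\sigma<\infty$ has conditional probability at most $12L^2P_T$.

For $T\le t<\sigma$, each draw equals $\mathbf 1$ with probability at most $(LP_t)^L$. So the conditional probability of $\tau<\infty$ is at most

$$12L^2P_T+2L^L\sum_{t\ge T}P_t^L,$$

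which is less than $1$ for large $T$. ∎

### D. Proof of Theorem 4

Let $E=\{e_1,e_2,\dots\}$. Definition 1 gives

$$V^{\rm d}_{e_k}(K)\le U_{e_k}(K,E)\le\sum_{n\ge k}\exp\Big(\sum_{j=k}^{n-1}(Kb_j-\hat\varrho_j)\Big).\tag{V.8}$$

**a)** Take $K=4\Lambda$. For large $j$,

$$Kb_j-\hat\varrho_j\le-\hat\varrho_j/2\le-4K/\log j.$$

The numbers $y_k:=(\log k)/(2K)$ satisfy

$$1+e^{-4K/\log k}\,y_{k+1}=y_k-1+o(1)\le y_k$$

for large $k$. Iterating this inequality bounds every partial sum in (V.8) by $y_k$.

The term of $\Sigma^{\rm d}(K)$ at time $e_k$ is thus at least $\hat\varrho_kk^{-1/2}$, and the series diverges. If $e_k=k$, then $E$ is cofinite, and the same estimate applies to $\Sigma^{\rm s}(K)$. Now use Theorem 2 a).

**b)** Let $\varrho:=\inf_k\hat\varrho_k$ and fix $K$. The sums $z_n:=\sum_{j<n}(Kb_j-\varrho/2)$ tend to $-\infty$. Hence there are infinitely many $k$ with $z_n\le z_k$ for all $n\ge k$. For these $k$, (V.8) gives

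$$V^{\rm d}_{e_k}(K)\le(1-e^{-\varrho/2})^{-1}.$$

So infinitely many terms of $\Sigma^{\rm d}(K)$ exceed a positive constant, and Theorem 2 applies.

**c)** Let $\bar\varrho:=\sup_k\hat\varrho_k$ and fix $K$. By Theorem 2, $V=V^{\rm d}(K)$ is finite. From (V.2), $V_{t+1}\le V_t/(1-\varrho_t)$, and hence $V_{t+1}\le V_1/P_t$.

For large $t\notin E$ we therefore have $(K+1)\varrho_tV_{t+1}\le1$, so

$$V_{t+1}=\frac{V_t}{1+K\varrho_t}\le V_te^{-K\varrho_t/2}.$$

It follows that

$$0\le\log V_{e_{n+1}}\le O(1)+n\,|\log(1-\bar\varrho)|-\frac K2\sum_{k\le n}b_k.$$

Thus $\limsup_n\frac1n\sum_{k\le n}b_k\le2|\log(1-\bar\varrho)|/K$. Since $K$ is arbitrary, the assertion follows.

**d)** If $\sum\varrho_t<\infty$, then both series converge and $H_t=\infty$, so all three statements are false.

Otherwise, by Lemma 6 c), both series equal $\sum_t\varrho_te^{-KH_t}$. If (III.1) fails, this series converges for large $K$.

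Suppose that (III.1) holds. Since $(\varrho_t)$ is nonincreasing, $H_t$ is nondecreasing and $\varrho_t\ge1/H_t\ge e^{-H_t}$. Hence

$$\sum_{t\le n}\varrho_te^{-KH_t}\ge n\,e^{-(K+1)H_n}.$$

By (III.1), the right-hand side is unbounded for every $K$. Theorem 2 now gives the equivalences.

Finally, (III.1) forces $H_t<\infty$, and so $\sum P_t^L\le\sum P_t<\infty$. ∎

### E. Proof of Theorem 5

**a)** Here $\Lambda=14N$, so the first assertion follows from Theorem 4 a). For the second, we show that the uniform density attracts the mean dynamics. We then apply the exponential martingale argument for attractors that is standard in stochastic approximation; see [11].

Let $Z_t\in(-1,1)^2$ be the vector of means of the two components of $\Pi_t$. Write (II.2) as

$$Z_t=Z_{t-1}+\varrho_t\big(F_N(Z_{t-1})+\Delta_t\big),\qquad\mathbf E[\Delta_t\mid\mathcal F_{t-1}]=0.$$

*Step 1: the drift.* At the state $z=(\xi,\zeta)$, formula (II.1) reads

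$$Q(a,b)=\frac{(1+a\xi)(1+\frac34ab)(1+b\zeta)}{4(1+\frac34a\zeta)}=\frac{1+\frac34ab}4\Big(1+a\big(\xi-\tfrac34\zeta\big)+b\zeta\Big)+O(|z|^2).$$

The probability of an optimal solution is thus $G=1/8+O(|z|^2)$.

Selection depends only on costs and order of drawing. The expected empirical law of the selected solutions is therefore

$$\theta_N\,Q(\cdot\mid S^*)+(1-\theta_N)\,Q(\cdot\mid S\setminus S^*),\qquad\theta_N:=\mathbf E\min\Big\{1,\frac{2\,\mathrm{Bin}(N,G)}N\Big\}.$$

For $G\le1/2$ we have $|\theta_N-2G|\le N^{-1/2}$. So near $z=0$ this law converges uniformly, as $N\to\infty$, to a law of the form

$$\frac{1+\frac12ab}4\Big(1+a\big(\xi-\tfrac34\zeta\big)+b\zeta\Big)+O(|z|^2).$$

Taking its means and subtracting $z$, we see that $F_N\to F$ uniformly near $0$, where

$$F(z)=Jz+O(|z|^2),\qquad J=\begin{pmatrix}0&-1/4\\1/2&-3/8\end{pmatrix}.$$

The matrix $J$ has negative trace and positive determinant. Hence there is an inner product for which $\langle z,Jz\rangle$ is negative definite. From now on, $|\cdot|$ denotes its norm.

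We can choose $r,\gamma>0$ and $N_0$ such that the ball $|z|\le3r$ lies in $(-1,1)^2$ and

$$\langle z,F_N(z)\rangle\le-2\gamma|z|\qquad\text{for }r\le|z|\le3r,\ N\ge N_0.\tag{V.9}$$

*Step 2: the noise.* We use the bounded differences inequality [12]: if a function $Y$ of $N$ independent variables changes by at most $d$ when one variable is changed, then $\mathbf Ee^{\lambda(Y-\mathbf EY)}\le e^{N\lambda^2d^2/8}$.

Changing one sampled solution replaces at most one selected solution. Hence there is an absolute constant $C>0$ such that, for all $\lambda$ and all $\mathcal F_{t-1}$-measurable unit vectors $u$,

$$\mathbf E[e^{\lambda\langle u,\Delta_t\rangle}\mid\mathcal F_{t-1}]\le e^{C\lambda^2/N}.\tag{V.10}$$

*Step 3: excursions.* Put $c:=\gamma r/(2C)$. We have $|Z_t-Z_{t-1}|=O(\varrho_t)$ with a deterministic constant, and

$$|z+h|\le|z|+\frac{\langle z,h\rangle}{|z|}+\frac{|h|^2}{2|z|}.$$

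Since $\varrho_t\to0$, by (V.9) we can fix $T\ge2$ such that the following hold for all $t>T$. First, $\varrho_t\le cN/\log t$ and $|Z_t-Z_{t-1}|\le r$. Second, if $r\le|Z_{t-1}|\le3r$, then

$$|Z_t|-|Z_{t-1}|\le-\gamma\varrho_t+\varrho_t\big\langle Z_{t-1}/|Z_{t-1}|,\Delta_t\big\rangle.$$

Fix $n>T$ and put $\lambda:=(2/r)\log n$. For $t>n$ we have $\lambda\varrho_t\le\gamma N/C$. By (V.10), the process $e^{\lambda|Z_t|}$, started at time $n$ and stopped when $|Z_t|$ leaves $[r,3r]$, is a supermartingale. So, given $|Z_n|\in[r,2r]$, the probability that $|Z_t|$ exceeds $3r$ before falling below $r$ is at most $e^{-\lambda r}=n^{-2}$.

The event $Z_T=0$ has positive probability. It occurs if the members of each of the first $T$ samples alternate between $(1,1)$ and $(-1,-1)$. Given this event, any later exit from the ball of radius $3r$ requires an excursion of the above kind for some $n>T$. This has probability at most $\sum_{n>T}n^{-2}<1$.

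If $Z_t$ stays in the ball, the density does not converge. Moreover, each solution then has a sampling probability bounded away from zero, so the samples do not converge either.

**b)** By (V.7), $\sum P_t=\infty$. By (V.1), we may assume $\sum\varrho_t=\infty$. Lemma 6 c) then gives $V_t^{\rm d}(K)=\infty$ for every $K>0$. Put $\Gamma:=g(0)/g(1)$. We show that each of the four point masses repels in some coordinate.

Near $\delta_{(a,a)}$, consider the coordinate $p=\Pi_{t-1}(-a;1)$. The solution $(-a,a)$ has probability $(1+o(1))p$. Samples consisting of one copy of it and $N-1$ copies of $(a,a)$ show that

$$\mathbf E[W_t(-a;1)\mid\mathcal F_{t-1}]\ge\Big(\frac{N\Gamma}{\Gamma+N-1}+o(1)\Big)p.$$

Near $\delta_{(a,-a)}$, consider $p=\Pi_{t-1}(a;2)$. Now $(a,a)$ has probability $(7+o(1))p$, and in the same way

$$\mathbf E[W_t(a;2)\mid\mathcal F_{t-1}]\ge\Big(\frac{7N}{1+(N-1)\Gamma}+o(1)\Big)p.$$

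Both fractions exceed $1$. So for some $K>0$, each point mass has a neighbourhood $\mathcal U$ on which the chosen entry $W$ of $W_t$ satisfies $\mathbf E[W\mid\mathcal F_{t-1}]\ge(1+2K)p$.

Since $W\in[0,1]$, we have $e^{-zW}\le1-(1-e^{-z})W$. For a sufficiently small $M>0$, we also have

$$(1+2K)(1-e^{-z})\ge\min\{M,(K+1)z\}\qquad\text{for all }z\ge0.$$

Thus (V.4) holds on $\mathcal U$. By Lemma 9, convergence to each of the four point masses has probability zero. ∎

## VI. Conclusion

We have characterized the deterministic smoothing sequences that guarantee convergent densities, convergent samples, or convergent densities together with reachability, in all instances of the generalized CE model. In particular, the compatibility theorem of [2] extends to arbitrary constraints and to smoothing parameters that tend to zero. It cannot be extended to nonincreasing sequences in this generality.

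The criterion is exact as a guarantee over all instances. A particular instance may converge under weaker conditions, and the limit need not be optimal. It remains open to find the exact criterion when the CE rule is restricted to injective costs or to ties broken by order of drawing. For the latter rule, Theorems 4 and 5 identify the critical order $1/\log t$.
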